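# Convergence of Blockwise U-Boost and the Growth of U

Claude

*Autonomous unpublished manuscript*

The Pythagorean relation for the Bregman divergence implies that the loss of U-Boost decreases at every step. We determine when the loss also reaches its infimum. The decision functions are arranged in finitely many blocks, each of which may be infinite, and the blocks are fitted exactly in turn. The answer depends on the growth of $U$ and on the overlap, the largest number of blocks that act on one point. Under mild regularity of $U$, the largest overlap that guarantees convergence is two for subexponential growth, unlimited for exponential growth, and one for superexponential growth. Beyond these limits, the algorithm can retain almost all of a loss that is almost entirely removable. For overlap two, we strengthen the decrease of the loss to a one-parameter family of monotone quantities, valid for every $U$, and derive a dimension-free rate of order $1/t$ for the usual losses.

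## 1 Introduction

Boosting builds a classifier by adding simple decision functions one after another. Soon after AdaBoost appeared (Freund & Schapire, 1997), its update was recognized as an entropy projection (Kivinen & Warmuth, 1999). This connected it with the successive projections of Bregman (1967) and Csiszár (1975).

Murata, Takenouchi, Kanamori, and Eguchi (2004) developed this geometry for a general convex function $U$. For a finite family of decision functions, their theorems 1 and 2 give a Pythagorean relation and identify the minimizer of the loss with a Bregman projection. Their equation 3.34 deduces that each sequential step lowers the loss by the divergence between adjacent iterates. They suggested, without proof, that repeated use of the decision functions should therefore lead to the joint minimizer. The results related to this suggestion fall into three groups:

- **Finite families:** Convergence is known for wide classes of losses (Bauschke & Borwein, 1997; Collins, Schapire, & Singer, 2002), and so are rates (Telgarsky, 2012; Mukherjee, Rudin, & Schapire, 2013). Peyré (2026) gives sublinear rates for alternating Bregman projections in finite dimension.
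- **Infinite families, restricted steps:** Convergence holds for general smooth losses when the step sizes are suitably bounded (Zhang & Yu, 2005). Such steps need not be projections.
- **Infinite families, exact steps:** For $U=\exp$, fitting whole marginals in turn is iterative proportional fitting. See Rüschendorf (1995), Nutz and Wiesel (2022), and the preprint *Entropy optimal transport with integrable costs* (2027). For general $U$, the closest work is that of Di Marino and Gerolin (2020). They prove convergence for coordinate marginals under a product reference measure, assuming that the initial score (the negative transport cost) is bounded.

Our subject is the dependence on $U$ in the third setting, with no product structure and no bound on the initial score. For two blocks, we prove the suggestion for every $U$ such that $\log(1+U')$ is uniformly continuous. This covers the logistic, MadaBoost, and $\beta$-type functions. For each of these three we also show that it is false with three blocks. Both facts are parts of a classification by growth, theorem 1.

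Section 2 describes the algorithm and states the classification. Section 3 develops the geometry, including the new monotonicity property. Section 4 proves the convergence results and constructs the counterexamples, and section 5 lists the remaining questions.

## 2 Blockwise U-Boost Algorithm

Let $(\Omega,\nu)$ be a finite measure space, let $\mathcal M$ be the set of nonnegative integrable functions, and write $\langle f,g\rangle=\int fg\,d\nu$. In classification, $\Omega=\mathcal X\times\mathcal Y$ and $\nu$ is the feature distribution times counting measure. Any finite measure space can be put in this form by rescaling $\nu$ and adding a label on which no decision function acts.

Throughout, $U$ is nonconstant, convex, and continuously differentiable, with $U(-\infty)=0$. Thus $u=U'$ is nonnegative and $u(-\infty)=0$. With $U^*$ the Legendre transform of $U$, put

$$
\ell(p,z)=U(z)+U^*(p)-pz\ge0,\qquad D(p,z)=\int\ell(p,z)\,d\nu. \tag{2.1}
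$$

This is the $U$-divergence $D_U(p,q)$ for $q=u(z)$. Using the score $z$ as the argument allows $u$ to have flat pieces.

**Definition 1 (block and overlap).** *A block is a $\sigma$-algebra of measurable subsets of a measurable set $S\subset\Omega$. Its decision functions are the indicators of its members. A coefficient function of the block is a real function on $S$, measurable for this $\sigma$-algebra and extended by zero. The overlap of blocks on $S_1,\dots,S_k$ is the largest number of the $S_i$ that contain a common point.*

A single decision function $1_S$ is the block $\{\emptyset,S\}$. A domain-partitioning classifier (Schapire & Singer, 1999) gives a block, as does the family of all decision functions that depend only on the label and one feature.

Fix $k$ blocks, and let $P_i$ be conditional expectation on $S_i$ given block $i$, with respect to $\nu$. A *problem* consists of these blocks, a target $p_0\in\mathcal M$, and a real measurable initial score $z_0$ such that

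$$
q_0=u(z_0)\in\mathcal M,\qquad D(p_0,z_0)<\infty,\qquad P_ip_0\ge2\gamma\ \text{ on }S_i \tag{2.2}
$$

for all $i$ and some $\gamma>0$. Among the convergence proofs, only that of section 4.2 uses the last condition.

Let $V_B$ be the set of sums $w_1+\dots+w_k$, where $w_i$ is a coefficient function of block $i$ with $|w_i|\le B$, and let $V=\bigcup_BV_B$. The $U$-flat subspace consists of the measures with scores in $z_0+V$. The orthogonal $m$-flat subspace and the optimal loss are

$$
\mathcal T=\{p\in\mathcal M:\ P_ip=P_ip_0\text{ for all }i\},\qquad L^*=\inf_{v\in V}D(p_0,z_0+v).
$$

**Blockwise U-Boost Algorithm.**

**Input:** A problem, and indices $i_1,i_2,\dots$ such that every block occurs among any $r$ consecutive indices.

**Do for** $t=1,2,\dots$

**Step 1:** Find a coefficient function $\alpha_t$ of block $i_t$ such that

$$
P_{i_t}u(z_{t-1}+\alpha_t)=P_{i_t}p_0. \tag{2.3}
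$$

**Step 2:** Set $z_t=z_{t-1}+\alpha_t$ and $q_t=u(z_t)$.

Equation 2.3 is the stationarity condition for the loss $D(p_0,\cdot)$ within the block, and it keeps $q_t$ in $\mathcal M$. For a single decision function it is the line search of U-Boost.

Any sequence so obtained is called a *run*. A run *succeeds* if $\lim_tD(p_0,z_t)\le L^*$. We say that $U$ *stalls with $k$ blocks* if, for every $\varepsilon>0$, there is a problem with $k$ blocks for which runs in the cyclic order exist and all satisfy

$$
L^*\le\varepsilon D(p_0,z_0),\qquad D(p_0,z_t)\ge(1-\varepsilon)D(p_0,z_0)\quad\text{for all }t,
$$

with $D(p_0,z_0)>0$.

**Theorem 1 (classification).** *Suppose that $u$ is continuously differentiable for large $z$ and that $\lambda=\lim_{z\to\infty}u'(z)/u(z)$ exists in $[0,\infty]$.*

*(a) If $\lambda=0$, every run with overlap at most two succeeds, and $U$ stalls with three blocks.*

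*(b) If $0<\lambda<\infty$, and $u'$ is continuous and positive on $\mathbb R$ and bounded on $(-\infty,0]$, then every run succeeds, whatever the overlap.*

*(c) If $\lambda=\infty$, every run with overlap one succeeds, and $U$ stalls with two blocks.*

The theorem is the combination of theorems 4 through 7.

**Example 1.** Case (a) contains the $\beta$-type functions $u=(1+\beta z)_+^{1/\beta}$ with $\beta>0$, the MadaBoost function $u=\min(1,e^{2z})$, and $U=\log(1+e^z)$. For the last one, taking $\Omega=\mathcal X$ and $p_0(x)=\Pr(y=1\mid x)$ makes $D(p_0,z)$ the excess logistic risk. Case (b) contains $U=\exp$. It also contains the $\eta$-type function $(1-\eta)e^z+\eta z$, once $\eta z$ is subtracted from $U$ and $\eta$ from the measures. Case (c) contains $U=\exp(e^z)-1$.

## 3 Geometrical Structure of Blockwise U-Boost

**3.1 Pythagorean Relation and Duality.** The facts in this subsection are of a standard kind, and we prove them in the form needed later. The first is the relation of Murata et al. (2004) for blocks. Put $d_t=D(q_t,z_{t-1})$.

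**Lemma 1.** *For $p\in\mathcal T$, we have $D(p,z_{t-1})=D(p,z_t)+d_t$. In particular, $\sum_td_t<\infty$.*

**Proof.** Pointwise,

$$
\ell(p,z_{t-1})=\ell(p,z_t)+\ell(q_t,z_{t-1})+(p-q_t)\alpha_t.
$$

By equation 2.3, the last term has integral zero over $\{|\alpha_t|\le n\}$. Let $n\to\infty$ and use monotone convergence. ∎

We call $U$ *tame* if $\log(1+u)$ is uniformly continuous. Equivalently, each $\epsilon>0$ has a $\delta>0$ such that

$$
1+u(s+\delta)\le(1+\epsilon)(1+u(s))\quad\text{for all }s. \tag{3.1}
$$

Every $U$ with $\lambda<\infty$ is tame.

For tame $U$, step 1 can always be carried out when $0<P_ip_0<\sup u$. Indeed, compute $P_iu(z_{t-1}+s)$ with a regular conditional distribution of $z_{t-1}$. By condition 3.1, this function of $s$ is finite and continuous, and it increases from $0$ to $\sup u$. We can take the least $s$ at which it equals $P_ip_0$.

**Lemma 2.** *Under condition 3.1, for all $p\ge0$ and real $z$,*

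$$
|p-u(z)|\le\epsilon(1+p)+\frac{1+\epsilon}{\delta}\,\ell(p,z).
$$

**Proof.** First let $p=u(z')$, so that $\ell(p,z)=\int_{z'}^z(u(s)-p)\,ds$. If $|z-z'|\le\delta$, condition 3.1 gives the claim. Otherwise, let $z''$ lie between $z'$ and $z$ at distance $\delta$ from $z$. Then $\ell(p,z)\ge\delta|u(z'')-p|$ and

$$
|u(z)-p|\le|u(z'')-p|+\epsilon(1+u(z''))\le(1+\epsilon)|u(z'')-p|+\epsilon(1+p).
$$

The endpoints of the range of $u$ follow by taking limits. Outside the closure of that range, $\ell=\infty$. ∎

Put $M=\int(1+p_0)\,d\nu$. Integrating lemma 2 over $S_{i_t}$ and using equation 2.3, we obtain

$$
\|q_t-q_{t-1}\|_1\le\epsilon M+(1+\epsilon)d_t/\delta. \tag{3.2}
$$

The two flat subspaces need not intersect. Duality nevertheless holds in the following form, by the usual argument for convex integral functionals (cf. Rockafellar, 1971; Csiszár & Matúš, 2012).

**Theorem 2.** *For tame $U$, the function $D(\cdot,z_0)$ has a unique minimizer $q^*$ on $\mathcal T$, and*

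$$
D(p_0,z)=L^*+D(q^*,z) \tag{3.3}
$$

*for every $z\in z_0+V$ and every iterate $z=z_t$. A run succeeds if and only if*

$$
D(q^*,z_0)=\sum_{t\ge1}d_t,
$$

*and in that case $\|q_t-q^*\|_1\to0$.*

**Proof.** By tameness, the convex functional

$$
I(v)=\int\{U(z_0+v)-U(z_0)-p_0v\}\,d\nu
$$

is bounded on bounded subsets of $L^\infty(\nu)$, and hence continuous. For $p\in\mathcal M$,

$$
D(p,z_0+v)=D(p,z_0)+I(v)+\langle p_0-p,v\rangle. \tag{3.4}
$$

Let $c=D(p_0,z_0)-L^*=-\inf_VI$. Equation 3.4 gives $D(p,z_0)\ge c$ on $\mathcal T$.

Separate $V\times\{-c\}$ from the strict epigraph of $I$ by the Hahn-Banach theorem. This gives a continuous linear functional $\Lambda$ that vanishes on $V$ and satisfies $\Lambda\le I+c$. If $A_n\downarrow\emptyset$, then $I(s1_{A_n})\to0$, so $\limsup_ns\Lambda(1_{A_n})\le c$ for every real $s$. Hence $\Lambda(1_{A_n})\to0$, and $\Lambda$ has an integrable density, which we write as $q^*-p_0$. Thus

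$$
\int\{q^*v-U(z_0+v)+U(z_0)\}\,d\nu\le c\qquad(v\in L^\infty).
$$

Enumerate the rationals starting with $0$, and let $v$ maximize the integrand pointwise among the first $n$ of them. Monotone convergence gives $D(q^*,z_0)\le c$. Since $U^*=\infty$ on the negative axis, $q^*\ge0$. So $q^*$ belongs to $\mathcal T$ and is a minimizer.

If $p$ is any minimizer and $v_n\in V$ satisfy $I(v_n)\to-c$, then $D(p,z_0+v_n)\to0$. By lemma 2, $u(z_0+v_n)\to p$ in $L^1$, which proves uniqueness. Equation 3.3 follows from equation 3.4 and lemma 1. The last two assertions then follow from lemmas 1 and 2. ∎

**3.2 Monotonicity of the Loss over Boxes.** Consider the best loss available in a box around a score,

$$
L_B(z)=\inf_{v\in V_B}D(p_0,z+v).
$$

The monotonicity property of Murata et al. (2004) is the decrease of $L_0(z_t)$. With overlap two, the same holds for every $B$. The underlying fact, that an order-preserving update commuting with constants is nonexpansive in the supremum norm, is well known (Crandall & Tartar, 1980). Related estimates are used by Di Marino and Gerolin (2020) and Peyré (2026) to bound the iterates. Here the iterates may be unbounded, so we move the reference point along with them.

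**Theorem 3.** *Let $U$ be arbitrary and the overlap at most two. For all $B\ge0$ and $t\ge1$, we have $L_B(z_t)\le L_B(z_{t-1})$ and*

$$
D(p_0,z_t)-L_B(z_0)\le B\sum_{i=1}^k\|P_i(q_t-p_0)\|_1. \tag{3.5}
$$

**Proof.** Let $i=i_t$ and $v=\sum_jw_j\in V_B$. Let $w_i'$ be the truncation of $w_i-\alpha_t$ to $[-B,B]$, and put

$$
e=w_i-\alpha_t-w_i',\qquad v'=v-w_i+w_i'\in V_B.
$$

Then $z_{t-1}+v=z_t+v'+e$. At a point where $e>0$, we have $w_i'=B$, and at most one other $w_j$ is nonzero. Hence $v'\ge0$ there. In the same way, $v'\le0$ where $e<0$. Consequently $e\,u(z_t+v')\ge e\,q_t$, and convexity gives

$$
\ell(p_0,z_{t-1}+v)\ge\ell(p_0,z_t+v')+e(q_t-p_0).
$$

Since $e$ is a coefficient function of block $i$, the last term has integral zero over $\{|e|\le n\}$. Letting $n\to\infty$ yields $D(p_0,z_t+v')\le D(p_0,z_{t-1}+v)$, which proves the monotonicity.

Convexity also gives $D(p_0,z_t+v)\ge D(p_0,z_t)+\langle q_t-p_0,v\rangle$. Take the infimum over $V_B$ and use $L_B(z_t)\le L_B(z_0)$ to obtain inequality 3.5. ∎

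## 4 Convergence Properties of Blockwise U-Boost

**4.1 Overlap at Most Two.** Theorem 3 leads to convergence, and to a rate that depends on neither the sizes of the blocks nor the initial loss.

**Theorem 4.** *A run succeeds if the overlap is one, or if the overlap is two and $U$ is tame. If the overlap is at most two and $\log(1+u)$ is $K$-Lipschitz, then for all $B>0$ and $n\ge1$,*

$$
D(p_0,z_{(n+1)r})\le\inf_{v\in V_B}D(p_0,z_0+v)+\frac{96\,rKMB^2}{n}. \tag{4.1}
$$

**Proof.** With overlap one, the right-hand side of inequality 3.5 vanishes for $t\ge r$, and we let $B\to\infty$.

Now let the overlap be at most two and put $\Delta_t=D(p_0,z_t)-L_B(z_0)$. Block $i$ is fitted at some time in $(t,t+r]$, so

$$
\|P_i(q_t-p_0)\|_1\le\sum_{s=t+1}^{t+r}\int_{S_i}|q_s-q_{s-1}|\,d\nu.
$$

Sum over $i$ and use inequalities 3.2 and 3.5 together with lemma 1:

$$
\Delta_t\le2B\left\{r\epsilon M+\frac{1+\epsilon}{\delta}(\Delta_t-\Delta_{t+r})\right\}. \tag{4.2}
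$$

Letting $t\to\infty$, then $\epsilon\to0$, and then $B\to\infty$ proves success.

For the rate, let $t\ge r$ and let $s_i\le t$ be the last visit to block $i$. On $\bigcup_iS_i$ we have $q_t\le\sum_i1_{S_i}q_{s_i}$, so $q_t$ has mass at most $2M$ there. Inequality 3.5 gives $\Delta_t\le6MB$.

If $\Delta_t>0$, choose $\delta=\Delta_t/(8rKMB)\le1/K$ and $\epsilon=e^{K\delta}-1$. Then $\epsilon\le2K\delta$ and $1+\epsilon\le3$, so inequality 4.2 gives

$$
\Delta_t^2\le96\,rKMB^2(\Delta_t-\Delta_{t+r}).
$$

As long as $\Delta_t$ stays positive, its reciprocal therefore grows by at least $1/(96rKMB^2)$ every $r$ steps. This proves inequality 4.1. ∎

The rate applies to the exponential, $\eta$-type, logistic, and MadaBoost functions, and to the $\beta$-type functions with $\beta\le1$.

For regularized transport with two marginals, $\nu$ is a product measure, $-z_0$ is the cost, and $P_ip_0=1$. For tame $U$, theorems 2 and 4 give $L^1$ convergence of the couplings for every cost that is bounded below and has finite regularized optimal value. Theorem 4.1 of Di Marino and Gerolin (2020) assumes a bounded cost.

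**4.2 Exponential Growth.** When $u'$ is comparable to $u$, equation 2.3 fixes the curvature of the loss within a block, up to constants. This controls the steps for any overlap. Passing to times at which the remaining discrepancy is unusually small is a device of Jones (1987).

**Theorem 5.** *Under the assumptions of theorem 1(b), every run succeeds.*

**Proof.** The assumptions give a constant $K$ such that

$$
(u-\gamma)/K\le u'\le K(1+u),\qquad U\le K(1+u). \tag{4.3}
$$

Below, $C$ denotes constants depending only on $K,\gamma,k,r$.

*Size of the steps.* Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. Since $(u(z)-\gamma)e^{-z/K}$ is nondecreasing,

$$
\ell(q_t,z_{t-1})=\int_0^{\alpha_t}\{q_t-u(z_t-s)\}\,ds\ge(q_t-\gamma)\int_0^{\alpha_t}(1-e^{-s/K})\,ds.
$$

The last integral is a coefficient function of block $i_t$ and is at least $h(\alpha_t)/C$. Integrate over $\{|\alpha_t|\le n\}$, replace $q_t$ by $P_{i_t}p_0\ge2\gamma$, and let $n\to\infty$. We find

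$$
\langle1+p_0,h(\alpha_t)\rangle\le Cd_t. \tag{4.4}
$$

In particular, $p_0\alpha_t$ and $q_t\alpha_t$ are integrable, and

$$
d_t=\int\{U(z_{t-1})-U(z_t)+p_0\alpha_t\}\,d\nu. \tag{4.5}
$$

*Size of the discrepancies.* For $p$ in the range of $u$, the upper bound on $u'$ gives

$$
K\ell(p,z)\ge\int_p^{u(z)}\frac{x-p}{1+x}\,dx\ge\left(\sqrt{1+u(z)}-\sqrt{1+p}\right)^2.
$$

Put $e_n=\sum_{n<t\le n+r}d_t$. If block $i$ is fitted at time $s\in(n,n+r]$, then $\|\sqrt{1+q_n}-\sqrt{1+q_s}\|_2^2\le rKe_n$. For $|\psi|\le1$ and $x,y\ge0$ we have $|\psi||x-y|\le\psi^2y+2(\sqrt x-\sqrt y)^2$. Taking $x=1+q_n$ and $y=1+q_s$, we obtain

$$
|\langle q_n-p_0,\psi\rangle|\le\langle1+p_0,\psi^2\rangle+Ce_n \tag{4.6}
$$

for every coefficient function $\psi$ with $|\psi|\le1$.

*Truncation.* Fix $m$ and put $R_m=\sum_{t>m}d_t$. For $n>m$, let $\phi_i$ be the sum of the steps in block $i$ during $(m,n]$. Convexity of $h$ and inequality 4.4 give

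$$
\sum_i\langle1+p_0,h(\phi_i/n)\rangle\le CR_m/n.
$$

Let $\psi_i$ be the truncation of $\phi_i/n$ to $[-1,1]$, and put $H_i=\{|\phi_i|>n\}$ and $H=\bigcup_iH_i$. Each of $\psi_i^2$, $|\psi_i-\phi_i/n|$, and $1_{H_i}$ is at most $2h(\phi_i/n)$. Applying inequality 4.6 to $\psi_i$ and $1_{H_i}$ shows that each of

$$
n|\langle q_n-p_0,\psi_i\rangle|,\qquad n\langle p_0,|\psi_i-\phi_i/n|\rangle,\qquad n\int_H(1+q_n)\,d\nu
$$

is at most $C(R_m+ne_n)$. Put $\hat q_n=q_n1_{\Omega\setminus H}$. Using $\ell(0,z)=U(z)$ and equation 4.5, we get

$$
\begin{aligned}
D(\hat q_n,z_m)&=\sum_{m<t\le n}d_t+\int_HU(z_n)\,d\nu\\
&\quad+n\sum_i\left\{\langle q_n-p_0,\psi_i\rangle-\int_Hq_n\psi_i\,d\nu+\langle p_0,\psi_i-\phi_i/n\rangle\right\}\\
&\le C(R_m+ne_n).
\end{aligned}
$$

*Passage to the limit.* Since $\sum_ne_n<\infty$, we can let $n\to\infty$ along a subsequence with $ne_n\to0$. Then $\|\hat q_n-q_n\|_1\to0$. Together with inequality 3.2, this gives $\langle\hat q_n-p_0,v\rangle\to0$ for $v\in V$. Apply equation 3.4 with $z_m$ in place of $z_0$ and with $p=\hat q_n$. Its left-hand side is nonnegative, so

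$$
D(p_0,z_m)-D(p_0,z_m+v)\le CR_m\qquad(v\in V).
$$

Theorem 2, applied at $z_m$, now gives $\min_{\mathcal T}D(\cdot,z_m)\le CR_m$. By lemma 1, this minimum is attained at $q^*$. Thus $D(q^*,z_m)\to0$, and equation 3.3 completes the proof. ∎

**4.3 Subexponential Growth.** We next show that the overlap in theorem 4 cannot be raised.

**Theorem 6.** *If $\lambda=0$, then $U$ stalls with three blocks. In the problems constructed, $\inf_t\|q_t-q^*\|_1>0$ as well.*

The example is a chain of stages whose masses are halved from one stage to the next. Lowering the loss requires the first stage to move back from position 1 to position 0. Each later stage drifts forward until it blocks its predecessor. Stage $j$ arrives in a time polynomial in $j$, long before the contact behind it can give way. The halving uses points that lie in three blocks, in the spirit of the encoding of linear equations in three-way tables by De Loera and Onn (2006).

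Translate the argument of $U$ so that $u(0)>0$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $U$.

*Soft cells.* A soft cell with parameters $m,\rho>0$ is a copy of $[-2\kappa,\infty)$, where $\kappa=\rho/m$. Its target and measure are

$$
p_0(x)=u(x),\qquad d\nu=\frac mZe^{-x/\kappa}\,dx,\qquad Z=\int_{-2\kappa}^\infty u(x)e^{-x/\kappa}\,dx.
$$

Here $Z<\infty$ because $\lambda=0$, and $Z\ge u(0)\kappa$. The cell has measure $O(m)$ and target mass $m$. At *shift* $s$ its score is $z(x)=x+s$, and $u(z)$ has mass $mg(s)$, where

$$
g(s)=\frac{e^{s/\kappa}}Z\int_{s-2\kappa}^\infty u(x)e^{-x/\kappa}\,dx,\qquad
\kappa g'(s)=g(s)-\frac{e^2\kappa\,u(s-2\kappa)}Z.
$$

For $|s|\le\kappa$, the subtracted term is at most $e^2u(-\kappa)/u(0)$, which tends to zero as $\kappa\to\infty$. Since $g(0)=1$, it follows that $\kappa g'(s)-e^{s/\kappa}\to0$ uniformly on this interval.

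The loss on the cell is $W(ms)$, where $W(x)=m\int_0^{x/m}(g(s)-1)\,ds$. For large $\kappa$, this convex function satisfies

$$
W(0)=W'(0)=0,\qquad\frac1{3\rho}\le W''(x)\le\frac3\rho\quad(|x|\le\rho). \tag{4.7}
$$

*Hard cells.* A hard cell with parameters $m>0$ and $\tau\in[0,1]$ is one point of measure $4m/u(0)$ and target mass $\tau m$. At shift $s$ its score is $s$. For $s\ge0$ its mass is at least $4m$. For $s\le0$ its loss is $-\tau ms+O(m)$, because $0\le U(s)\le U(0)$ and $-U(0)\le U^*(p)\le0$ for $0\le p\le u(0)$.

*The problem.* Let $N$ be large. For $j\ge N$ put

$$
m_j=2^{-j},\qquad\rho_j=j^{-2},\qquad\tau_j=j^{-4}.
$$

Stage $j$ has four coordinates $a_j,b_j,c_j,y_j$, and there is one further coordinate $y_{N-1}$. The space $\Omega$ is the disjoint union over $j\ge N$ of the following cells, with $m=m_j$ and $\rho=\rho_j$.

| Cell | Shift multiplied by $m_j$ |
|---|---|
| soft | $a_j-c_j$ |
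| soft | $b_j-c_j$ |
| soft | $a_j+b_j-2y_j$ |
| hard, $\tau=\tau_j$ | $a_j-1$ |
| hard, $\tau=0$ | $a_j-y_{j-1}$ |
| hard, $\tau=1/2$ (only for $j=N$) | $-y_{N-1}$ |

The *atom* of a coordinate is the union of the cells whose shifts involve it. Since $2/m_j=1/m_{j+1}$, changing a coordinate adds a constant to the score on its atom. Block 1 is generated by the atoms of the $a_j$, block 2 by those of the $b_j$, and block 3 by all the others. The atoms within a block are disjoint. Initially,

$$
y_{N-1}=a_N=b_N=c_N=y_N=1,
$$

and all other coordinates are zero.

Each atom of stage $j$ has measure $O(m_j)$ and target mass at least $m_j$. The atom of $y_{N-1}$ has measure $O(m_N)$ and target mass $m_N/2$. Initially all soft shifts are zero and all hard shifts are nonpositive. Thus $\nu$ is finite and conditions 2.2 hold.

The mass of an atom is a continuous function of the added constant. It tends to zero at $-\infty$ and exceeds the target mass for large values, so cyclic runs exist. Fix any one of them, and call a pass through blocks 1, 2, 3 a *sweep*.

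Every atom containing a hard cell with parameter $m$ has target mass less than $4m$. Hard shifts therefore remain nonpositive:

$$
y_{N-1}\ge0,\qquad a_j\le\min(1,y_{j-1}). \tag{4.8}
$$

Let $W_j$ be the function $W$ of stage $j$, and define

$$
E_j=W_j(a_j-c_j)+W_j(b_j-c_j)+W_j(a_j+b_j-2y_j),\qquad F_j=E_j+\tau_j(1-a_j).
$$

Under constraints 4.8, we have $F_j\ge E_j\ge0$ and

$$
D(p_0,z)=\tfrac12y_{N-1}+\sum_{j\ge N}F_j+O(m_N). \tag{4.9}
$$

An update minimizes the true loss in its coordinate, and an atom contains at most two hard cells. Hence there is $\sigma_j=Cm_j>0$ with the following property.

**(P)** *An update of a coordinate of stage $j$ minimizes $F_j$ in that coordinate, subject to constraints 4.8, up to an error $\sigma_j$.*

The atoms of $c_j$ and $y_j$ are disjoint, so we may regard their updates as consecutive. Write $a_j(n)$, and so on, for the values after $n$ sweeps. Put $T_N=0$ and $T_j=j^8$ for $j>N$.

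**Lemma 3.** *For large $N$, all $j\ge N$, and $0\le n\le n'\le T_{j+1}$, the following hold:*

*(i) $F_j(n)\le2\tau_j$ and $|a_j(n)-y_j(n)|\le\rho_j$.*

*(ii) If $n<T_{j+1}$ and $a_j(n)\le\min(1,y_{j-1}(n))-\rho_j$, then $F_j(n+1)\le F_j(n)-\rho_j\tau_j^2/C$.*

*(iii) $a_j(n')\ge a_j(n)-2\rho_j$.*

**Proof.** We omit the index $j$. Note that $\sigma T_{j+1}$ decays faster than any power of $j$. Initially $F\le\tau$, and each update raises $F$ by at most $\sigma$. So $F\le2\tau$ throughout the first $T_{j+1}$ sweeps.

Denote the three arguments of $W$ by $s_1,s_2,s_3$. By inequalities 4.7 and convexity, $W(x)\ge\rho/24$ for $|x|\ge\rho/2$. Since $\tau=\rho^2$, all $|s_l|$ stay below $\rho/2$. The identity

$$
a-y=(s_1-s_2+s_3)/2 \tag{4.10}
$$

now proves (i).

On the convex region where all $|s_l|\le\rho$, the second derivatives of $F$ are $O(1/\rho)$, and the second derivative in each coordinate is at least $1/(3\rho)$. With $f_l=W'(s_l)$,

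$$
\partial_aF=f_1+f_3-\tau,\quad\partial_bF=f_2+f_3,\quad\partial_cF=-f_1-f_2,\quad\partial_yF=-2f_3. \tag{4.11}
$$

Consider one sweep, and put

$$
\Delta=F(n)-F(n+1)+5\sigma\in[\sigma,3\tau],\qquad\zeta=\sqrt{\Delta/\rho}.
$$

By (P), at each of the four updates both the old and the new value of $F$ are within $\Delta$ of the constrained minimum in that coordinate. Strong convexity, applied at the midpoint, shows that the coordinate moves by at most $\sqrt{24\rho\Delta}$. Thus each $f_l$ varies by $O(\zeta)$ during the sweep.

A trial move of length $\sqrt{\rho\Delta}\le\rho/4$, made just before an update, stays in the region above. If it respects the constraints, it lowers $F$ by at most $\Delta$, so the derivative in its direction is at least $-C\zeta$. The coordinates $b,c$ may move either way, and $y$ may always increase. At the start of the sweep, therefore,

$$
|\partial_bF|\le C\zeta,\qquad|\partial_cF|\le C\zeta,\qquad\partial_yF\ge-C\zeta. \tag{4.12}
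$$

Under the hypothesis of (ii), the coordinate $a$, which is updated first, may also increase. Then $\partial_aF\ge-C\zeta$. The four derivatives in equation 4.11 sum to $-\tau$, so $\tau\le C\zeta$, that is, $\Delta\ge\rho\tau^2/C$. Since $\sigma$ is negligible compared with $\rho\tau^2$, this proves (ii).

For (iii), we first show that

$$
E(n+1)\le\max\{E(n)+5\sigma,\ C\rho\tau^2\}. \tag{4.13}
$$

Let $\xi=a(n+1)-a(n)$. Then $E(n+1)-E(n)=\tau\xi-\Delta+5\sigma$. Suppose that this exceeds $5\sigma$. Then $\xi>0$ and $\Delta<\tau\xi\le C\tau\sqrt{\rho\Delta}$, so $\zeta\le C\tau$.

The updates of $b,c,y$ raise $E$ by at most $3\sigma$ in total, so the update of $a$ raises $E$. Hence $f_1+f_3>0$ somewhere along that update, and $f_1+f_3\ge-C\tau$ at the start of the sweep. Inequalities 4.12 give

$$
f_2=-f_3+O(\tau),\qquad f_1=f_3+O(\tau),\qquad f_3\le C\tau.
$$

All $f_l$ are therefore $O(\tau)$, both at the start and at the end of the sweep. Since $W(s_l)\le f_ls_l\le3\rho f_l^2$, inequality 4.13 follows.

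As $E(0)=0$, we conclude that $E(n)\le C\rho\tau^2+5\sigma T_{j+1}\le\rho\tau$. Finally,

$$
\tau(1-a(n'))\le F(n')\le F(n)+4\sigma T_{j+1}\le\tau(1-a(n))+2\rho\tau,
$$

which is (iii). ∎

**Proof of theorem 6.** Put $\theta_j=4\sum_{i=N}^j\rho_i=O(1/N)$. We claim that

$$
y_j(n)\ge1-\theta_j\qquad(T_j\le n\le T_{j+1}). \tag{4.14}
$$

For $j=N$, this follows from $a_N(0)=1$ and parts (i) and (iii) of lemma 3. Assume it for $j-1$. Suppose that $a_j(n)\le1-\theta_{j-1}-\rho_j$ throughout $[T_{j-1},T_j]$. Part (ii) then lowers $F_j$ by at least

$$
j^7\rho_j\tau_j^2/C=j\tau_j/C>2\tau_j,
$$

which contradicts part (i). So $a_j$ exceeds $1-\theta_{j-1}-\rho_j$ at some time $n\le T_j$. Parts (iii) and (i) now give inequality 4.14 for $j$.

Fix $n$, and choose $j$ with $T_j\le n\le T_{j+1}$. Inequalities 4.7 and convexity imply $|x|\le\rho_i+3W_i(x)$ for all real $x$. By constraints 4.8, equation 4.10, and inequality 4.14,

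$$
1-y_{N-1}\le1-y_j+\sum_{i=N}^j|a_i-y_i|\le O(1/N)+\tfrac32\sum_iE_i.
$$

The initial loss is $\frac12+O(N^{-3})$, and the loss never increases. Equation 4.9 therefore gives

$$
\sum_iE_i\le\tfrac12(1-y_{N-1})+O(N^{-3}).
$$

These two inequalities yield $y_{N-1}\ge1-O(1/N)$ at all times, so $D(p_0,z_t)\ge\frac12-O(1/N)$.

On the other hand, the score $z^\circ$ with all coordinates zero lies in $z_0+V$, and $D(p_0,z^\circ)=O(N^{-3})$. Letting $N$ grow proves that $U$ stalls.

It remains to compare $q_t$ with $q^*$. By theorem 2, $D(q^*,z^\circ)=O(N^{-3})$. Suppose that $q^*$ gives mass $(1+f)m_N$ to a soft cell of stage $N$. Its divergence on that cell is nonnegative at every shift, so its divergence at shift zero is at least

$$
\sup_x\{fx-W_N(x)\}\ge\rho_N\min(f^2,1)/6.
$$

Hence $f=o(1)$ as $N\to\infty$. The atom of $a_N$ has target mass $(2+\tau_N)m_N$, so $q^*$ gives mass $o(m_N)$ to its hard cells. The constraint for the atom of $y_{N-1}$ then forces mass $(\frac12-o(1))m_N$ on the last cell of the table. The mass of $q_t$ on that cell is

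$$
4m_N\,u(-y_{N-1}/m_N)/u(0)=o(m_N),
$$

uniformly in $t$. Thus $\|q_t-q^*\|_1\ge m_N/4$ for large $N$ and all $t$. ∎

**4.4 Superexponential Growth.** Theorem 3 holds for every $U$, but the growth condition in theorem 4 cannot be omitted.

**Theorem 7.** *If $\lambda=\infty$, then $U$ stalls with two blocks.*

**Proof.** As $z\to\infty$, we have $U(z)/u(z)\to0$ and $u(z+\eta)/u(z)\to\infty$ for each $\eta>0$. After a translation, we may assume that on $[-1,\infty)$ the function $u$ is strictly increasing and $u\ge\max(1,U)$. For small $\theta\in(0,1)$ and $j\ge1$, put

$$
\theta_j=\theta2^{-j-1},\qquad b_j=\theta(1-2^{1-j}),
$$

so that $b_1=0$, $b_{j+1}=b_j+2\theta_j$, and $b_j\uparrow\theta$. Choose $Z_j\ge0$ and $w_j>0$ such that

$$
w_ju(Z_j+b_j)=\theta_j\{u(0)-u(-\theta_j)\},\qquad w_ju(Z_j+b_j+\theta_j)>u(1). \tag{4.15}
$$

The space consists of the following points, where $j\ge1$.

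| Point | Measure | $z_0$ | $p_0$ |
|---|---|---|---|
| $\omega_0$ | $1$ | $0$ | $u(1)$ |
| $\omega_j$ | $w_j$ | $Z_j$ | $0$ |
| $\omega_j'$ | $\theta_j$ | $0$ | $u(0)$ |

Block 1 has the single atom $\{\omega_0,\omega_1,\dots\}$, with accumulated coefficient $a$. Block 2 has the atoms $\{\omega_j,\omega_j'\}$, with accumulated coefficients $c_j$. Each of $w_j$, $w_ju(Z_j)$, and $w_jU(Z_j)$ is at most $\theta_ju(0)$, so conditions 2.2 hold.

A step in block 2 solves

$$
w_ju(Z_j+a+c_j)+\theta_ju(c_j)=\theta_ju(0).
$$

Solutions exist, and all have $c_j\le0$. If $a\le b_j$, the first condition in 4.15 gives $c_j\ge-\theta_j$.

A step in block 1 solves

$$
u(a)+\sum_jw_ju(Z_j+a+c_j)=u(1).
$$

Since all $c_j\le0$, the left-hand side is finite and continuous for $a<\theta$, and it tends to zero as $a\to-\infty$. If $c_n\ge-\theta_n$, it exceeds $u(1)$ for $a\ge b_{n+1}$. In that case solutions exist, and all have $a<b_{n+1}$.

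By induction, cyclic runs exist, and $a<b_{n+1}<\theta$ after the $n$th visit to block 1. Consequently $D(p_0,z_t)\ge\ell(u(1),\theta)$ for all $t$. The initial loss is $\ell(u(1),0)+O(\theta)$, where $\ell(u(1),0)>0$. The choice $a=1$ and $c_j=-1$ for all $j$ gives a score in $z_0+V$ with loss $O(\theta)$. Letting $\theta\to0$ completes the proof. ∎

## 5 Conclusion

The Pythagorean relation holds for every convex $U$, but whether the sequential algorithm reaches the joint optimum depends on $U$. For the functions covered by theorem 1, we have found the exact overlap up to which it always does. The logistic, MadaBoost, and $\beta$-type functions succeed with two blocks and can fail with three.

Several questions remain. We have not classified the functions for which $u'/u$ oscillates. Both counterexamples use an unbounded initial score and blocks that do not cover $\Omega$, and we do not know the classification when the initial score is constant. Finally, the results concern subspaces spanned by indicator functions. The empirical $U$-model of Murata et al. (2004), whose decision functions are centered and take both signs, needs a separate analysis.
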